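\documentclass[11pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\def\E{\mathop\mathbb{E}\nolimits}
\def\cE{\mathcal{E}}
\def\cB{\mathcal{B}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Hard-deadline Scheduling over Regular I.I.D.\ Fading Channels: Energy Asymptotics Uniform in the Packet Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A packet of $B$ nats is to be delivered within $T$ slots of an i.i.d.\ fading channel, using causal channel knowledge and the least expected energy. The savings of optimal over equal-bit scheduling are known in three separate limits, each with its own scheduler: $B\to0$ or $B\to\infty$ with $T$ fixed, and $T\to\infty$ with $B/T$ fixed. This paper gives a single explicit approximation of the optimal energy and a single inverse-waterfilling scheduler. For every continuous channel gain $g$ with $\E[1/g]<\infty$, both are asymptotically exact in the two limits with $T$ fixed. If the channel is also regular, meaning that $\ln g$ has a bounded density and an upper tail of von Mises type, both are asymptotically exact as $T\to\infty$, uniformly over all $B>0$. For truncated exponential fading and for Rayleigh fading with receive diversity, the uniform relative error is $o(1/\ln T)$. For regular channels with unbounded gain, the crossover between one-shot and ergodic scheduling is obtained in closed form. An example shows that the approximation can fail without a tail condition.
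\end{abstract}

\section{Introduction}

A transmitter that observes a fading channel can save energy by sending its data when the channel is strong. A deadline limits this freedom, because data held back for a better slot may have to be sent in a poor one. The size of the saving depends both on the time available and on the amount of data.

We study this tradeoff in the model of Lee and Jindal \cite{LJ08}. One packet of $B$ nats must be served in $T$ slots, the channel gains are i.i.d.\ and are revealed one at a time, transmission is at the capacity of the Gaussian channel, and outage is not permitted. The quantity of interest is the scheduling gain $\Delta_T(B)$, the expected energy of equal-bit scheduling divided by that of optimal scheduling. Our aim is to determine it asymptotically with no assumption on how $B$ scales with $T$, and to attain it with one scheduler.

\subsection{Prior Work}

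The dynamic program for this problem is due to Fu, Modiano and Tsitsiklis \cite{Fu}, and the dual problem of rate maximization to Negi and Cioffi \cite{Negi}. Theorem~1 of \cite{LJ08} gives the limits of $\Delta_2(B)$ as $B\to0$ and $B\to\infty$. That paper also introduces the Suboptimal~II and one-shot schedulers, and interprets causal policies as inverse waterfilling over surrogate future channels. We use all three ideas.

The closest work is the sequel \cite{LJ09}. Its Theorem~6 shows that $\Delta_T(B)$ decreases in $B$ and extends both limits to every fixed $T$, the large-$B$ limit for continuous, compactly supported densities. Its Theorem~5 shows that the ergodic energy per slot is attained when $T\to\infty$ with $B/T$ fixed. These results use three different schedulers. They do not determine the gain when, for example, $T$ grows and $B$ is fixed or grows sublinearly. The dynamic program has a closed-form solution for monomial costs \cite{LJmono} (see also \cite{Qin}), but that solution rests on a homogeneity which the Shannon cost lacks.

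Related methods have been developed for the selection of indivisible items. Kennedy and Kertz \cite{KK} found the extreme-value asymptotics of optimal stopping thresholds, and we rederive a case of their result below. Later work treats Poisson limits \cite{KR}, cost minimization \cite{LM} and several items \cite{KM}. Second-order losses in the large-capacity regime are studied in, e.g., \cite{Bray}. Verifying a guessed value function through monotonicity and a small one-step error is also a standard technique \cite{BS,VBG}. What is added here is the value function for the Shannon cost, together with an error estimate that holds at all packet sizes at once.

\subsection{Summary of Contribution}

Let $e^{w_t}$ be the optimal cost per nat of a vanishingly small packet when $t$ slots remain. With $\beta_t$ nats unserved and current gain $g_t$, the proposed scheduler finds the level $L$ that solves
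\begin{equation}\label{eq:intro}
\underbrace{(L+\ln g_t)^+}_{\text{current slot}}
+\underbrace{(L-w_{t-1})^+}_{\text{one-shot term}}
+\underbrace{(t-3)^+\E\big[(L+\ln g)^+\,\big|\,g<e^{-w_{t-1}}\big]}_{\text{ergodic term}}=\beta_t .
\end{equation}
It then serves the smaller of $(L+\ln g_t)^+$ and the Suboptimal~II allocation. The same construction gives an explicit integral $\hat W_T(B)$ that approximates the optimal energy. Neither requires a dynamic program over the queue state. For a continuous gain with $\E[1/g]<\infty$ we prove the following.
\begin{itemize}
\item For fixed $T$, the formula and the scheduler are asymptotically exact as $B\to0$ and as $B\to\infty$. This recovers the limits in \cite{LJ08,LJ09} without a support condition.
\item For regular channels (Definition~\ref{def:reg}), which include all the distributions tabulated in \cite{LJ08}, both are asymptotically exact as $T\to\infty$, \emph{uniformly in $B$}. This is the main result. It determines the gain along every sequence with $T+B+1/B\to\infty$.
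\item For regular channels with unbounded gain, the transition from one-shot to ergodic behavior follows an elementary law. When the gain has a power-law tail, this law differs from the one-shot and ergodic formulas already at leading order.
\end{itemize}

Section~\ref{sec:model} sets up the problem, Section~\ref{sec:sched} constructs the scheduler, Section~\ref{sec:analysis} states the results, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\emph{Notations:} We write $x^+=\max(x,0)$ and $\langle x\rangle_0^y=\min(x^+,y)$. The relation $a\sim b$ means $a/b\to1$. Slopes of convex functions are right derivatives. The letters $c,C$ denote positive constants that may change from line to line and, unless stated otherwise, depend only on the channel distribution.

\section{Problem Formulation}\label{sec:model}

Slots are numbered $t=T,\ldots,1$, so that $t$ counts the slots that remain. The gains $g_t$ are i.i.d.\ copies of a positive continuous random variable $g$, and $\E[1/g]<\infty$ throughout. It is convenient to work with $X=-\ln g$, so that good channels correspond to small $X$. Let $F$ be the distribution function of $X$ and let $x_-\ge-\infty$ be the left endpoint of its support. Serving $b$ nats in state $X$ costs
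\[
\cE(b,X)=e^X(e^b-1).
\]
The least expected energy $V_t(\beta)$ with which a causal scheduler serves $\beta$ nats in $t$ slots satisfies
\begin{equation}\label{eq:dp}
V_1(\beta)=\nu_1(e^\beta-1),\qquad V_{t+1}=\cB V_t,\qquad
\cB W(\beta)=\E\min_{0\le b\le\beta}\big\{\cE(b,X)+W(\beta-b)\big\},
\end{equation}
where $\nu_1=\E[1/g]$. The operator $\cB$ preserves pointwise inequalities. The equal-bit scheduler serves $B/T$ nats in every slot, and so
\[
\Delta_T(B)=\frac{T\nu_1(e^{B/T}-1)}{V_T(B)} .
\]

We need two sequences of channel statistics from \cite{LJ08}:
\begin{gather}
w_1=\ln\nu_1,\qquad e^{w_{t+1}}=\E\min(e^X,e^{w_t}),\label{eq:w}\\
\Lambda_t=\sum_{m=1}^t\ln\nu_m,\qquad \nu_m=\big(\E e^{X/m}\big)^m .
\end{gather}
By induction $w_t>x_-$ and $0<F(w_t)<1$. Moreover $w_t\downarrow x_-$, since a larger limit could not be a fixed point of \eqref{eq:w}. Allowing $b$ in \eqref{eq:dp} to be any real number gives the lower bound of \cite{LJ08},
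\begin{equation}\label{eq:relax}
V_t(\beta)\ge te^{(\beta+\Lambda_t)/t}-t\nu_1 .
\end{equation}
It follows by induction from $e^{X+b}+te^{(\beta-b+\Lambda_t)/t}\ge(t+1)e^{(X+\beta+\Lambda_t)/(t+1)}$. The Suboptimal~II scheduler truncates the minimizer of this relaxed problem:
\begin{equation}\label{eq:II}
b_t^{\rm(II)}=\left\langle\frac{\beta_t}{t}+\frac{t-1}{t}\Big(\frac{\Lambda_{t-1}}{t-1}-X_t\Big)\right\rangle_0^{\beta_t}.
\end{equation}

\section{Scheduling by Inverse Waterfilling}\label{sec:sched}

We first describe one step of \eqref{eq:dp} in terms of water levels, and then choose the channels that stand in for the future.

\subsection{Water Levels}

A \emph{profile} is a convex function $\psi:\mathbb{R}\to[0,\infty)$ that vanishes on a half-line $(-\infty,w]$ and has slope at least $1$ on $[w,\infty)$. We call $w$ its \emph{foot}. The value $\psi(r)$ is the number of nats served at water level $e^r$. The inverse $\ell_\psi:[0,\infty)\to[w,\infty)$ is increasing and $1$-Lipschitz. The associated energy is
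\begin{equation}\label{eq:W}
W_\psi(\beta)=\int_0^\beta e^{\ell_\psi(u)}\,du=\int_{-\infty}^\infty e^r\big(\beta-\psi(r)\big)^+dr .
\end{equation}
A single slot in state $x$ has profile $(r-x)^+$ and energy $\cE(\cdot,x)$.

The sum $H(r)=\psi(r)+(r-x)^+$ is a profile with foot $\min(w,x)$. We denote its inverse at $\beta$ by $L_\psi(\beta,x)$. This level is nondecreasing and $1$-Lipschitz in each of $\beta$ and $x$, and it does not increase when $\psi$ is increased.

\begin{lemma}\label{lem:iwf}
The sum $\cE(b,x)+W_\psi(\beta-b)$ is minimized over $[0,\beta]$ by $b=(L_\psi(\beta,x)-x)^+$, and
\begin{equation}\label{eq:BW}
\cB W_\psi(\beta)=\int_0^\beta\E e^{L_\psi(u,X)}\,du .
\end{equation}
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:W} the sum equals
\[
\int e^r\Big[\big(b-(r-x)^+\big)^++\big(\beta-b-\psi(r)\big)^+\Big]dr\ge\int e^r\big(\beta-H(r)\big)^+dr=W_H(\beta).
\]
For the stated $b$, both inner differences are nonnegative when $r\le L_\psi(\beta,x)$ and nonpositive otherwise, so equality holds. Taking expectations gives \eqref{eq:BW}.
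\end{IEEEproof}

\subsection{The Anchored Scheduler}

We represent $t$ future slots by one channel anchored at the one-shot value $w_t$, together with a continuum of channels distributed as $X$ given $X>w_t$:
\begin{align}
\psi_t(r)&=(r-w_t)^++(t-2)^+\E\big[(r-X)^+\,\big|\,X>w_t\big],\label{eq:psi}\\
\hat\psi_t(r)&=\max\{\psi_t(r),\ tr-\Lambda_t\}.
\end{align}
For $t\ge2$ the slope of $\psi_t$ is at most $t-1$, so the second branch of $\hat\psi_t$ takes over at high levels.

\begin{lemma}\label{lem:hat}
For every $t\ge1$, $\hat\psi_t$ is a profile with foot $w_t$, and for all $\beta\ge0$,
\begin{equation}\label{eq:IIprice}
\ln\E e^{L_{\hat\psi_t}(\beta,X)}\le\frac{\beta+\Lambda_{t+1}}{t+1}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The first claim amounts to $tw_t\le\Lambda_t$, which is true for $t=1$. Given this for $t$, the level $L=L_{\hat\psi_t}(\beta,X)$ satisfies $\beta\ge tL-\Lambda_t+L-X$, which yields \eqref{eq:IIprice}. At $\beta=0$, \eqref{eq:IIprice} reads $(t+1)w_{t+1}\le\Lambda_{t+1}$.
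\end{IEEEproof}

Write $\ell_t,W_t$ for the inverse and the energy of $\psi_t$, and $\hat\ell_t,\hat W_t$ for those of $\hat\psi_t$. Then
\begin{equation}\label{eq:formula}
\hat\ell_t(\beta)=\min\Big\{\ell_t(\beta),\frac{\beta+\Lambda_t}{t}\Big\},\qquad
\hat W_T(B)=\int_{-\infty}^\infty e^r\big(B-\hat\psi_T(r)\big)^+dr .
\end{equation}
The \emph{anchored scheduler} serves $b_1=\beta_1$ and, for $t\ge2$,
\begin{equation}\label{eq:policy}
b_t=\big(L_{\hat\psi_{t-1}}(\beta_t,X_t)-X_t\big)^+
=\min\Big\{\big(L_{\psi_{t-1}}(\beta_t,X_t)-X_t\big)^+,\ b_t^{\rm(II)}\Big\}.
\end{equation}
This is the rule described in \eqref{eq:intro}. It always meets the deadline, and it is optimal for $T=2$ because $\hat W_1=V_1$. Let $J_T(B)$ denote its expected energy.

\section{Analysis}\label{sec:analysis}

\subsection{Regular Channels}

When the deadline is distant and the packet is not large, only the best channel states are used. A condition on the upper tail of $g$ is therefore natural. We use a form of the von Mises condition of extreme value theory \cite{dHF}.

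\begin{definition}\label{def:reg}
The channel is \emph{regular} if $X$ has a bounded density $f$ that is positive and continuously differentiable on some interval $(x_-,\bar x)$, and the function $s=F/f$ has finite limits
\[
\xi=\lim_{x\downarrow x_-}s(x),\qquad \zeta=\lim_{x\downarrow x_-}s'(x).
\]
If $\xi=0$, we also require $s$ to be nondecreasing near $x_-$. For large $t$ we put $s_t=s(w_t)$.
\end{definition}

If $g$ is unbounded, then $x_-=-\infty$ and necessarily $\zeta=0$. If $g$ is bounded, then $\xi=0$, because $1/s=(\ln F)'$ is not integrable at $x_-$. In all cases $\zeta\ge0$, $\xi\zeta=0$ and $s_t\to\xi$. Table~\ref{tbl} lists examples.

\begin{table}[h]
\centering
\caption{Some regular channels and the uniform error in Theorem~\ref{thm:main}}\label{tbl}
\begin{tabular}{|l||c|c|c|}
\hline
distribution of $g$ & $\xi$ & $\zeta$ & $\varepsilon_T$\\ \hline\hline
exponential truncated to $[\gamma_0,\infty)$, $\gamma_0>0$ & $0$ & $0$ & $o(1/\ln T)$\\ \hline
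$1\times N$ Rayleigh fading ($\chi^2_{2N}$), $N\ge2$ & $0$ & $0$ & $o(1/\ln T)$\\ \hline
lognormal & $0$ & $0$ & $o(1/\sqrt{\ln T})$\\ \hline
Pareto, $\Pr\{g>u\}=u^{-\alpha}$ for $u\ge1$ & $1/\alpha$ & $0$ & $o(1)$\\ \hline
exponential truncated to $[\gamma_0,\gamma_1]$, $\gamma_0>0$ & $0$ & $1$ & $O(T^{-c})$\\ \hline
\end{tabular}
\end{table}

\subsection{Energy Savings}

\begin{theorem}\label{thm:main}
Let $g$ be positive and continuous with $\E[1/g]<\infty$.

(a) For fixed $T$, each of $V_T(B)$, $J_T(B)$ and $\hat W_T(B)$ equals $e^{w_T}B(1+O(B))$ as $B\to0$ and $Te^{(B+\Lambda_T)/T}+O(1)$ as $B\to\infty$. In particular,
\begin{equation}\label{eq:limits}
\Delta_T(0+)=\nu_1e^{-w_T},\qquad
\lim_{B\to\infty}\Delta_T(B)=\frac{\nu_1}{(\nu_1\cdots\nu_T)^{1/T}} .
\end{equation}

(b) If the channel is regular, there are numbers $\varepsilon_T\to0$ such that, for all large $T$,
\begin{equation}\label{eq:main}
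e^{-\varepsilon_T}\hat W_T(B)\le V_T(B)\le J_T(B)\le e^{\varepsilon_T}\hat W_T(B)\qquad\text{for all }B>0 .
\end{equation}
Here $\varepsilon_T=o(s_T)$ if $\zeta=0$, and $\varepsilon_T=O(T^{-c})$ for some $c>0$ if $\zeta>0$.

Consequently, for a regular channel and along every sequence of pairs $(T,B)$ with $T+B+1/B\to\infty$,
\[
\Delta_T(B)\sim\frac{T\nu_1(e^{B/T}-1)}{\hat W_T(B)}\qquad\text{and}\qquad J_T(B)\sim V_T(B).
\]
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:main}, using Appendices~\ref{app:tail} and~\ref{app:step}.
\end{IEEEproof}

For $T=2$, \eqref{eq:limits} is Theorem~1 of \cite{LJ08}. Part (b) supplies, for long deadlines, the whole curve between the two limits.

\subsection{Crossover from One-shot to Ergodic Scheduling}

Splitting the packet begins to matter when $B$ is of order $s_T$. On this scale \eqref{eq:formula} becomes elementary.

\begin{corollary}\label{cor:cross}
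Let the channel be regular with $\zeta=0$, and let $T\to\infty$.

(a) Suppose $\xi>0$ and fix $B>0$. If $y>1$ solves $B=\xi(1+\xi)(y-1)-\xi^2\ln y$, then
\begin{equation}\label{eq:crossA}
V_T(B)\sim e^{w_T}\,\xi y^\xi(y-1),\qquad
\frac{\Delta_T(B)}{\Delta_T(0+)}\to\frac{B}{\xi y^\xi(y-1)} .
\end{equation}

(b) Suppose $\xi=0$ and fix $z>0$. Then
\begin{equation}\label{eq:crossB}
\frac{\Delta_T(s_Tz)}{\Delta_T(0+)}=1-s_T\Big[\Big(1+\frac1z\Big)\ln(1+z)-1\Big]+o(s_T).
\end{equation}
\end{corollary}
\begin{IEEEproof}
The calculation is in Appendix~\ref{app:cross}.
\end{IEEEproof}

As an example, let $\Pr\{g>u\}=1/u$ for $u\ge1$, so that $\xi=1$ and $e^{w_T}\sim2/T$. Take $B=4-\ln3$, which corresponds to $y=3$. Then $V_T(B)\sim12/T$. The one-shot scheduler spends $e^{w_T}(e^B-1)\approx34.4/T$, while ergodic waterfilling, given by the right side of \eqref{eq:erg} below, predicts $B^2/(2T)\approx4.21/T$. Each is off by more than $4.5$~dB in the limit.

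\subsection{Remarks}

It was observed numerically in \cite{LJ08} that Suboptimal~II serves small packets too early. For a regular channel with unbounded gain, the resulting loss is unbounded. Jensen's inequality gives $\Lambda_t\ge t\E X$, so by \eqref{eq:II} the first slot carries at least $\min\{B,(\E X-X_T)^+/2\}$ nats. For fixed $B$ the expected energy thus stays away from zero, whereas $V_T(B)\le e^{w_T}(e^B-1)\to0$. The cap in \eqref{eq:policy} removes this loss.

Theorem~\ref{thm:main}(b) is asymptotic in $T$, and its error depends on the distribution. It gives no numerical guarantee at a prescribed deadline. The tail condition cannot simply be dropped: Appendix~\ref{app:irr} exhibits a channel with bounded density of $X$ for which $\limsup_{T}\hat W_T(4)/V_T(4)>4$.

\section{Conclusion}\label{sec:concl}

For regular i.i.d.\ fading, the future slots can be replaced by one channel at the one-shot threshold and an ergodic population of weaker channels. Together with the relaxed solution of \cite{LJ08}, this replacement gives the optimal energy, and a scheduler attaining it, with vanishing relative error whenever $T+B+1/B\to\infty$. Explicit error bounds for short deadlines, and the extension to correlated fading, are not settled here.

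\appendices

\section{Channel Characterization by the Tail Scale}\label{app:tail}

In this appendix and the next, the channel is regular and $t$ is large. Since $s$ is bounded near $x_-$, the left tail of $X$ decays at least exponentially. As $\E e^X<\infty$, all moments of $X$ are finite. Fix $x_0\in(x_-,\min\{\bar x,\E X\})$ so close to $x_-$ that
\[
|s'(x)-\zeta|\le\tfrac18\quad\text{and}\quad s(x)\le2s(x')\qquad\text{for }x_-<x\le x'\le x_0 .
\]
Since $\Lambda_t\ge t\E X$, we have $\hat\psi_t=\psi_t$ on $(-\infty,x_0]$. Put
\[
\sigma(x)=s(\min\{x,x_0\}),\qquad q_t=F(w_t),\qquad R(x)=\E(x-X)^+=\int_{-\infty}^xF(r)\,dr .
\]
The function $\sigma$ is bounded, and $\sigma(x)\ge s_t/2$ for $x\ge w_t$. The following facts are of a standard kind; the limit of $tq_t$ is due to \cite{KK}.

\begin{proposition}\label{prop:tail}
A regular channel has the following properties.

(a) There is $\delta>0$ such that, for $x>x_-$ and $|r-x|\le\delta\sigma(x)$,
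\[
|F(r)-F(x)|\le F(x)\frac{|r-x|}{2\delta\sigma(x)} .
\]
If also $x\le x_0$, then $f(r)\ge F(x)/(4\sigma(x))$.

(b) For $x_-<x\le x_0$ and $y\ge0$, we have $F(x-s(x)y)\le F(x)(1+y/8)^{-8}$. Hence $\E[((x-X)^+)^j]\le CF(x)s(x)^j$ for $j=1,2,3$.

(c) As $x\downarrow x_-$, $F(x+s(x)y)/F(x)\to((1+\zeta y)^+)^{1/\zeta}$ locally uniformly in $y$. The limit is read as $e^y$ if $\zeta=0$.

(d) With $\kappa=1+\xi+\zeta$,
\[
tq_t\to\kappa,\qquad w_t-w_{t+1}\sim\frac{s_t}{t},\qquad \ln\frac{q_t}{q_{t+1}}\sim\frac1t,\qquad \frac{s_{t+1}}{s_t}=1-\frac{\zeta+o(1)}{t}.
\]
In particular $s_t=t^{-\zeta+o(1)}$ and $|w_t|=O(\ln t)$.

(e) If $x\ge w_t$ and $k=tF(x)\ge3$, then $\sigma(x)\le Cs_tk^{\zeta+1/8}$ and $\int_{w_t}^x(1-F)\le C\sigma(x)\ln k$.
\end{proposition}
\begin{IEEEproof}
We use $(\ln F)'=1/s$ throughout.

(a) The function $s$ is bounded and Lipschitz from $x_-$ to slightly beyond $x_0$, and it vanishes at $x_-$ if $x_-$ is finite. So for small $\delta\le1/8$ and $x\le x_0$, the ratios $s(r)/s(x)$ and $F(r)/F(x)$ lie in $[1/2,2]$. Then $f(r)=F(r)/s(r)$ is within a factor $4$ of $F(x)/s(x)$, which gives both claims. For $x>x_0$ it suffices to take $\delta$ with $\sup f\le F(x_0)/(2\delta s(x_0))$.

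(b) Since $s'\ge-1/8$, we have $s(x-u)\le s(x)+u/8$ for $0\le u<x-x_-$. Integrating $1/s$ gives the tail bound, and integrating the tail bound gives the moments.

(c) If $1+\zeta y>0$, the mean value theorem gives $s(x+s(x)y)/s(x)\to1+\zeta y$, locally uniformly. Integrate $1/s$. The remaining $y$ are covered by monotonicity of $F$.

(d) By \eqref{eq:w}, parts (b) and (c), and dominated convergence,
\[
1-e^{w_{t+1}-w_t}=s_t\int_0^\infty e^{-s_ty}F(w_t-s_ty)\,dy\sim\frac{s_tq_t}{\kappa},
\]
where we used $\xi\zeta=0$. Thus $w_t-w_{t+1}\sim s_tq_t/\kappa=o(s_t)$, and so $\ln(q_t/q_{t+1})\sim q_t/\kappa$. It follows that $1/q_{t+1}-1/q_t\to1/\kappa$, which gives the first three claims. The fourth follows from $s'\to\zeta$.

(e) On $[w_t,\min\{x,x_0\}]$ the function $\ln F$ increases by at most $\ln(Ck)$. On this interval $d\ln s/d\ln F=s'\le\zeta+1/8$ and $dr/d\ln F=s\le2\sigma(x)$. If $x>x_0$, the rest of the integral is at most $\E(X-x_0)^+\le C\sigma(x)$.
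\end{IEEEproof}

\section{One-step Estimates}\label{app:step}

We begin with some properties of $\psi_t$. Its slope $n_t$ is zero to the left of $w_t$. For $r\ge w_t$,
\begin{equation}\label{eq:n}
n_t(r)=1+(t-2)\frac{F(r)-q_t}{1-q_t}=(t-1)F(r)-d_t\big(1-F(r)\big),
\end{equation}
where $d_t=(t-2)q_t/(1-q_t)-1$. Proposition~\ref{prop:tail}(d) gives $d_t\to\xi+\zeta$. It also gives $d_{t+1}-d_t=o(1/t)$, because
\[
\ln\frac{d_{t+1}+1}{d_t+1}=\ln\frac{t-1}{t-2}-\ln\frac{q_t}{q_{t+1}}+O(t^{-2})=o(1/t).
\]
In particular,
\begin{equation}\label{eq:nF}
n_t(r)=tF(r)+O(1)\qquad\text{uniformly in }r\in\mathbb{R}.
\end{equation}
On $[w_{t+1},w_t]$ we have $n_{t+1}=1+O(1/t)$, so $\psi_{t+1}(w_t)\sim s_t/t$. Hence, for $x\ge w_t$,
\begin{equation}\label{eq:A}
A_t(x):=\psi_{t+1}(x)-\psi_t(x)=(1+o(1))\frac{s_t}{t}+\int_{w_t}^xF+o(1/t)\int_{w_t}^x(1-F),
\end{equation}
where the $o(\cdot)$ terms do not depend on $x$.

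If $\zeta=0$, define $P(u)=(1+\xi)(e^u-1)-\xi u$ for $u\ge0$ and $P(u)=0$ for $u<0$. Then \eqref{eq:n} and Proposition~\ref{prop:tail}(c),(d) give, locally uniformly in $u$,
\begin{equation}\label{eq:scale}
tF(w_t+s_tu)\to(1+\xi)e^u,\qquad \frac{\psi_t(w_t+s_tu)}{s_t}\to P(u).
\end{equation}

The next lemma says that $W_t$ nearly solves the dynamic program at every queue state.

\begin{lemma}\label{lem:res}
Let $\rho_t=\sup_{\beta>0}\big|\ln\E e^{L_{\psi_t}(\beta,X)}-\ell_{t+1}(\beta)\big|$. Then $\rho_t=o(s_t/t)$ if $\zeta=0$, and $\rho_t=O(t^{-1-c})$ if $\zeta>0$.
\end{lemma}
\begin{IEEEproof}
Write $L=L_{\psi_t}(\beta,X)$, $\ell=\ell_{t+1}(\beta)$, $k=tF(\ell)$ and $H(r)=\psi_t(r)+(r-X)^+$. Fix a large constant $K$.

\emph{Case 1: $k\ge K$.} Here $\ell\ge w_t$, and the constants do not depend on $K$. Put $\sigma=\sigma(\ell)$, $v=L-\ell$ and
\[
Z=H(L)-H(\ell)=A_t(\ell)-(\ell-X)^+ .
\]
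Since $R(w_t)=O(s_t/t)$, \eqref{eq:A} and Proposition~\ref{prop:tail}(e) give
\begin{equation}\label{eq:EZ}
|\E Z|=|A_t(\ell)-R(\ell)|\le\frac{C\sigma\ln k}{t}\le C\sigma F(\ell).
\end{equation}
We also have
\begin{equation}\label{eq:mom}
\E|Z|^j\le CF(\ell)\sigma^j\quad(j=1,2,3),\qquad \E\big[Z^2e^{Z^+/2}\big]\le CF(\ell)\sigma^2 .
\end{equation}
For $\ell\le x_0$ this follows from \eqref{eq:EZ}, Proposition~\ref{prop:tail}(b) and $Z\le A_t(\ell)\le C$. For $\ell>x_0$, both $F(\ell)$ and $\sigma$ are bounded below, and $Z-\E Z=R(\ell)-(\ell-X)^+$ gives $|Z|\le|X|+C$ and $Z\le X^++C$. Then \eqref{eq:mom} follows from the finiteness of $\E|X|^3$ and $\E e^X$.

By \eqref{eq:nF} and Proposition~\ref{prop:tail}(a), on the window $|r-\ell|\le\delta\sigma$ we have
\[
H'(r)\ge k/4,\qquad |H'(r)-k|\le C+Ck|r-\ell|/\sigma .
\]
If $|Z|\le\delta\sigma k/4$, then $L$ lies in the window, $|v|\le4|Z|/k$, and $|Z-kv|\le C|v|+Ckv^2/\sigma$. Otherwise, since $H'\ge1$ between $L$ and $\ell$, we have $|v|\le|Z|\le C|Z|^3/(\sigma k)^2$. Moreover, if $v>0$, convexity of $H$ gives $v\le4Z/k\le Z/2$ in either case. Now $0\le e^v-1-v$, and this quantity is at most $\min(v^2,|v|)$ for $v\le0$ and at most $v^2e^v$ for $v>0$. Using $Z^2/\sigma\le|Z|+|Z|^3/\sigma^2$, we obtain in all cases
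\[
\Big|e^v-1-\frac Zk\Big|\le\frac{C}{k^2}\Big(|Z|+\frac{|Z|^3}{\sigma^2}+Z^2e^{Z^+/2}\Big).
\]
Take expectations, and use \eqref{eq:EZ}, \eqref{eq:mom} and $F(\ell)=k/t$. This gives
\begin{equation}\label{eq:bulk}
\big|\ln\E e^L-\ell\big|\le\frac{C\sigma\ln k}{tk}.
\end{equation}
If $\zeta=0$, Proposition~\ref{prop:tail}(e) bounds the right side by $CK^{-1/2}s_t/t$. If $\zeta>0$, then $\sigma\le C\min(1,s_tk^{\zeta+1})\le Cs_t^{1/(2\zeta+2)}k^{1/2}$. As $s_t=t^{-\zeta+o(1)}$, the right side of \eqref{eq:bulk} is then $O(t^{-1-c})$.

\emph{Case 2: $k\le K$.} The estimates in this case may depend on $K$ but are uniform in $\beta$. By Proposition~\ref{prop:tail}(c),(d), $\ell\le w_t+O(s_t)$. Hence $\beta=\psi_{t+1}(\ell)=O(s_t)$ by \eqref{eq:nF}, and
\[
x:=\ell_t(\beta)=w_t+s_tu\qquad\text{with }0\le u=O(1).
\]
It follows that $F(x)=O(1/t)$, and that $R(x)$ and $A_t(x)$ are $O(s_t/t)$. We compare both $\ell$ and $\ln\E e^L$ with $x$. First,
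\begin{equation}\label{eq:drop}
\psi_{t+1}(x)-\psi_{t+1}(\ell)=A_t(x),
\end{equation}
so $|x-\ell|=O(s_t/t)$. Second, $L\le x$, and for $r<x$ we have $L<r$ exactly when $H(r)>\psi_t(x)$, that is, when $X<r+\psi_t(r)-\psi_t(x)$. Therefore
\begin{equation}\label{eq:D}
D:=1-\E e^{L-x}=\int_{-\infty}^xe^{r-x}F\big(r+\psi_t(r)-\psi_t(x)\big)\,dr\le R(x).
\end{equation}
Thus $|\ln\E e^L-\ell|=O(s_t/t)$, which completes the proof when $\zeta>0$.

Now let $\zeta=0$. We show that the two deviations from $x$ agree to leading order. By \eqref{eq:A} and \eqref{eq:scale},
\[
tA_t(x)/s_t=1+(1+\xi)(e^u-1)+o(1)=P'(u)+o(1).
\]
The interval between $\ell$ and $x$ lies in $[w_{t+1},\infty)$ and has length $o(s_t)$. On it, $n_{t+1}=P'(u)+o(1)$ by \eqref{eq:n} and \eqref{eq:scale}. Since $P'(u)\ge1$, \eqref{eq:drop} gives $x-\ell=(1+o(1))s_t/t$.

In \eqref{eq:D}, substitute $r=w_t+s_ty$ and use \eqref{eq:scale}. Proposition~\ref{prop:tail}(b) dominates the integrand for $y<0$, and we get
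\[
\frac{tD}{s_t}=e^{-\xi u-P(u)}\int_{-\infty}^u(1+\xi)e^y\,e^{\xi y+P(y)}\,dy+o(1).
\]
The integral over $y<0$ equals $1$. For $y>0$ we have $(1+\xi)e^y=\xi+P'(y)$, so the integral over $[0,u]$ equals $e^{\xi u+P(u)}-1$. Hence $D=(1+o(1))s_t/t$, and
\[
\ln\E e^L-\ell=x-\ell+\ln(1-D)=o(s_t/t).
\]
Together the two cases give $\limsup_t t\rho_t/s_t\le CK^{-1/2}$, and $K$ can be taken arbitrarily large.
\end{IEEEproof}

Errors of size $o(s_t/t)$ need not be summable. They will be damped because, by the next lemma, each slot accounts for a fraction at least of order $1/t$ of the remaining energy.

\begin{lemma}\label{lem:spend}
There is $c_0>0$ with the following property for all large $t$. Let $\psi$ be $\psi_t$ or $\hat\psi_t$, let $0\le h\le c_0s_t$ and $\beta>0$, and let $b$ be the minimizer of $e^h\cE(b,X)+W_\psi(\beta-b)$ over $[0,\beta]$. Then
\[
\E\cE(b,X)\ge\frac{c_0}{t}\,\cB W_\psi(\beta).
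\]
\end{lemma}
\begin{IEEEproof}
Since $\cB W_\psi(\beta)\le\E\cE(b,X)+\E W_\psi(\beta-b)$, it suffices to prove $\E W_\psi(\beta-b)\le Ct\,\E\cE(b,X)$. By Lemma~\ref{lem:iwf}, $b=(L-X-h)^+$ and $\beta-b=\psi(L)$, where $L=L_\psi(\beta,X+h)$. Let $x=\ell_\psi(\beta)$.

Suppose first that $x\le x_0$, and put $\sigma=\sigma(x)$. For small $c_0$ we have $h\le\delta\sigma/4$. By Proposition~\ref{prop:tail}(a), the event $x-\delta\sigma\le X\le x-\delta\sigma/2$ has probability at least $cF(x)$. On this event either $b=\beta$, or $L=\ell_\psi(\beta-b)\ge x-b$ and hence $b\ge\delta\sigma/8$. Thus
\[
\E\cE(b,X)\ge cF(x)e^x\min(\beta,\sigma).
\]
We have $F(x)\ge q_t\ge c/t$. Also $n_t\le CtF$, so $\beta=\psi_t(x)\le CtR(x)\le CtF(x)\sigma$. It follows that $\E\cE(b,X)\ge c\beta e^x/t$, whereas $W_\psi(\beta-b)\le\beta e^x$.

Suppose next that $x>x_0$. Fix $x_-<x_1<x_2<x_3<x_0$, and take $c_0$ so small that $h\le(x_3-x_2)/2$. For large $t$, \eqref{eq:nF} gives $\beta\ge\psi_t(x_0)>\psi_t(x_3)+x_3-x_1$. Hence $L_1:=L_\psi(\beta,x_1)\ge x_3$. When $x_1\le X\le x_2$ we have $L\ge L_1$ and
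\[
\cE(b,X)\ge e^{L_1-h}-e^{x_2}\ge ce^{L_1}.
\]
So $\E\cE(b,X)\ge ce^{L_1}$. On the other hand, the slope of $\psi$ is at most $t$, and therefore
\[
W_\psi(\beta-b)=\int_{-\infty}^Le^r\psi'(r)\,dr\le te^L\le te^{L_1+(X+h-x_1)^+}.
\]
The expectation of the right side is at most $Cte^{L_1}$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $b$ be the allocation of the anchored scheduler with $t+1$ slots and $\beta$ nats left. By Lemma~\ref{lem:iwf},
\begin{equation}\label{eq:J}
J_{t+1}(\beta)=\E\big[\cE(b,X)+J_t(\beta-b)\big],\qquad
\cB\hat W_t(\beta)=\E\big[\cE(b,X)+\hat W_t(\beta-b)\big].
\end{equation}
Also $J_1=\hat W_1=V_1$ and $V_t\le J_t$.

\subsection{Fixed Deadline}

Since $e^b-1\ge b$, induction in \eqref{eq:dp} gives $V_t(\beta)\ge e^{w_t}\beta$. The Lipschitz property of levels and \eqref{eq:BW} give
\[
e^{w_t}\beta\le\hat W_t(\beta)\le e^{w_t+\beta}\beta,\qquad
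\cB\hat W_t(\beta)\le e^{w_{t+1}+\beta}\beta\le e^\beta\hat W_{t+1}(\beta).
\]
By \eqref{eq:J} and induction, $J_t(\beta)\le e^{(t-1)\beta}\hat W_t(\beta)$. This proves the claim for $B\to0$.

Put $U_t(\beta)=te^{\Lambda_t/t}(e^{\beta/t}-1)$. We have $\hat\ell_t(\beta)\le(\beta+\Lambda_t)/t$, with equality for large $\beta$. Together with \eqref{eq:relax} and Lemma~\ref{lem:hat}, this gives
\begin{equation}\label{eq:U}
U_t-C_t\le\hat W_t\le U_t\le V_t+t\nu_1,\qquad \cB\hat W_t\le U_{t+1},
\end{equation}
where $C_t$ does not depend on $\beta$. By \eqref{eq:J} and induction, $J_t-\hat W_t$ is bounded above for each $t$. This proves the claim for $B\to\infty$, and hence part (a). The two bounds on $J_t$ also show that
\[
a_t:=\sup_{\beta>0}\big(J_t(\beta)/\hat W_t(\beta)-1\big)^+
\]
is finite for each $t$. From now on the channel is regular.

\subsection{Uniform Upper Bound}

Since $\hat\psi_t\ge\psi_t$, the definition of $\rho_t$ gives $\ln\E e^{L_{\hat\psi_t}(\beta,X)}\le\ell_{t+1}(\beta)+\rho_t$. By \eqref{eq:IIprice} and \eqref{eq:formula}, we may replace $\ell_{t+1}$ here by $\hat\ell_{t+1}$. Hence $\cB\hat W_t\le e^{\rho_t}\hat W_{t+1}$. Now \eqref{eq:J} and Lemma~\ref{lem:spend} with $h=0$ give, for large $t$,
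\[
J_{t+1}\le\cB\hat W_t+a_t\big(\cB\hat W_t-\E\cE(b,X)\big)
\le\Big[1+\Big(1-\frac{c_0}{t}\Big)a_t\Big]e^{\rho_t}\hat W_{t+1}.
\]
As $\rho_t=o(1/t)$, it follows that $a_{t+1}\le(1-c_0/(2t))a_t+2\rho_t$ for large $t$.

Let $z_t=a_t/s_t$ if $\zeta=0$, and let $z_t=t^\gamma a_t$ with a small $\gamma>0$ if $\zeta>0$. By Lemma~\ref{lem:res} and Proposition~\ref{prop:tail}(d),
\[
z_{t+1}\le\Big(1-\frac{c_0}{3t}\Big)z_t+o(1/t).
\]
Since $\sum1/t$ diverges, $z_t\to0$. This is the upper bound in \eqref{eq:main}.

\subsection{Uniform Lower Bound}

If $B>T^{3/2}$, then \eqref{eq:U} and $\Lambda_T\ge T\E X$ give $\hat W_T(B)/V_T(B)\le1+O(e^{-\sqrt T})$. It remains to treat $B\le T^{3/2}$. Since $W_T\ge\hat W_T$, it suffices to bound $V_T$ below in terms of $W_T$.

\emph{Case $\zeta=0$.} Fix $0<\epsilon\le c_0$ and put $h_t=\epsilon s_t$. Let $b$ be the minimizer in Lemma~\ref{lem:spend} for $\psi=\psi_t$ and $h=h_t$. Then
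\begin{align*}
e^{h_t}\cB(e^{-h_t}W_t)(\beta)
&=(e^{h_t}-1)\E\cE(b,X)+\E\big[\cE(b,X)+W_t(\beta-b)\big]\\
&\ge\Big(1+\frac{c_0h_t}{t}\Big)\cB W_t(\beta)
\ge\Big(1+\frac{c_0h_t}{t}\Big)e^{-\rho_t}W_{t+1}(\beta).
\end{align*}
Both $\rho_t$ and $h_t-h_{t+1}$ are $o(s_t/t)$. So there is $\tau=\tau(\epsilon)$ such that
\[
\cB(e^{-h_t}W_t)\ge e^{-h_{t+1}}W_{t+1}\qquad\text{for all }t\ge\tau .
\]
We start the induction with a shift in time. Since $\ell_\tau(\beta)\le w_\tau+\beta\le w_1+\beta$, we have $V_1\ge e^{-h_\tau}W_\tau$. Monotonicity of $\cB$ now yields
\begin{equation}\label{eq:shift}
V_T\ge e^{-h_{T+\tau-1}}W_{T+\tau-1}\qquad\text{for all }T .
\end{equation}

To remove the shift, let $T$ be large, $T\le t<T+\tau-1$ and $\beta\le T^{3/2}$. Put $r=\max\{\ell_{t+1}(\beta),w_t\}$. The slope of $\psi_{t+1}$ beyond $x_0$ is at least $ct$, and $|w_t|=O(\ln t)$, so $r-w_t\le C\sqrt T$. By \eqref{eq:nF} and $n_t(r)\ge1$ we have $tF(r)\le Cn_t(r)$. Hence \eqref{eq:A} gives $A_t(r)\le Cn_t(r)/\sqrt T$, and by convexity
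\[
\beta\le\psi_t(r)+A_t(r)\le\psi_t\big(r+C/\sqrt T\big).
\]
Since $r\le\ell_{t+1}(\beta)+w_t-w_{t+1}$, we get $\ell_t(\beta)\le\ell_{t+1}(\beta)+C/\sqrt T$. Thus \eqref{eq:shift} implies
\[
\sup_{0<B\le T^{3/2}}\ln\frac{W_T(B)}{V_T(B)}\le h_{T+\tau-1}+\frac{C\tau}{\sqrt T}=(\epsilon+o(1))s_T,
\]
where we used $s_{T+\tau-1}\sim s_T=T^{o(1)}$. As $\epsilon$ is arbitrary, the lower bound in \eqref{eq:main} holds with $\varepsilon_T=o(s_T)$.

\emph{Case $\zeta>0$.} Here $x_-$ is finite and the ergodic bound is enough. Apply \eqref{eq:W} to each slot. For any scheduler, $\E\sum_t(b_t-(r-X_t)^+)^+\ge(B-TR(r))^+$, and so
\begin{equation}\label{eq:erg}
V_T(B)\ge\int_{-\infty}^\infty e^r\big(B-TR(r)\big)^+dr .
\end{equation}
Near $x_-$ we have $s(x)\ge\zeta(x-x_-)/2$, whence $F(x)\ge c(x-x_-)^{2/\zeta}$. Therefore $\eta=T^{-\gamma}$, with a small $\gamma>0$, satisfies $TR(x_-+\eta)\ge T^{3/4}$ for large $T$. Define $r_T$ by $R(r_T)=\sqrt T$, so that $r_T\le\sqrt T+\E X$. For $x_-\le r\le r_T$ and large $T$, \eqref{eq:nF} and monotonicity of $F$ give
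\[
\psi_T(r+\eta)\ge TR(r+\eta)-C\sqrt T\ge TR(r)+TR(x_-+\eta)-C\sqrt T\ge TR(r).
\]
For $r<x_-$ we have $R(r)=0$, and for $r>r_T$ we have $\psi_T(r+\eta)\ge T^{3/2}\ge B$. So $(B-TR(r))^+\ge(B-\psi_T(r+\eta))^+$ for every $r$, and \eqref{eq:erg} gives $V_T(B)\ge e^{-\eta}W_T(B)$. This completes the proof of (b).

Finally, every sequence with $T+B+1/B\to\infty$ has a subsequence along which either $T\to\infty$, or $T$ is constant and $B$ tends to $0$ or to $\infty$. The last assertion of the theorem therefore follows from (a) and (b).

\section{Derivation of \eqref{eq:crossA} and \eqref{eq:crossB}}\label{app:cross}

Recall that $\hat\psi_T=\psi_T$ on $(-\infty,x_0]$. By \eqref{eq:scale}, $\hat\ell_T(s_Tv)=w_T+s_T(P^{-1}(v)+o(1))$ uniformly for bounded $v\ge0$, where $P^{-1}$ is the inverse of $P$ on $[0,\infty)$. Theorem~\ref{thm:main}(b) then gives, uniformly for bounded $z>0$,
\[
V_T(s_Tz)=e^{w_T+o(s_T)}\,s_T\int_0^ze^{s_TP^{-1}(v)}\,dv .
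\]
If $\xi>0$, take $z=B/s_T$, which tends to $P(\ln y)$. Then
\[
e^{-w_T}V_T(B)\to\xi\int_0^{\ln y}e^{\xi u}\big((1+\xi)e^u-\xi\big)\,du=\xi y^\xi(y-1).
\]
If $\xi=0$, then $P^{-1}(v)=\ln(1+v)$ and $s_T\to0$, so
\[
V_T(s_Tz)=e^{w_T}s_Tz\Big[1+\frac{s_T}{z}\int_0^z\ln(1+v)\,dv+o(s_T)\Big].
\]
For bounded $B$ the equal-bit energy is $\nu_1B(1+O(1/T))$, and $1/T=o(s_T)$. Both formulas now follow from \eqref{eq:limits}.

\section{An Irregular Channel}\label{app:irr}

Let $X$ be uniform on $[-j^2,1-j^2]$ with probability $\pi_j$ proportional to $2^{-4^j}$, for $j\ge1$. Then $X\le0$, its density is bounded and its mean is finite. Take $B=4$ and $T=\lceil8/\pi_{j+1}\rceil$, and let $j\to\infty$. The probability that no slot has $X<-j^2$ tends to $e^{-8}$, and the same holds for the first $T-\lceil\sqrt T\rceil$ slots. Hence
\[
e^{w_T}\ge\E\min_te^{X_t}\ge(1+o(1))e^{-8-j^2}.
\]

Consider the following scheduler. During the first $T-\lceil\sqrt T\rceil$ slots, it serves the whole packet as soon as $X<-j^2$. Failing that, it serves $4/j$ nats in each of the next $j$ slots with $X\le1-j^2$, and any remainder in the last slot. The number of such slots among the last $\lceil\sqrt T\rceil$ is binomial with mean at least $c\,2^{4^j}$. By Chebyshev's inequality it is less than $j$ with probability $O(2^{-4^j})$. Therefore
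\[
4e^{w_T}\le V_T(4)\le e^{5-(j+1)^2}+(1+o(1))e^{-7-j^2}j(e^{4/j}-1)+O(2^{-4^j})=(4+o(1))e^{-7-j^2}.
\]
For large $j$ the interval $[w_T,w_T+4]$ thus lies below $\E X$ and inside a gap of the support of $X$. It follows that $\hat W_T(4)=e^{w_T}(e^4-1)$, and
\[
\liminf_{j\to\infty}\frac{\hat W_T(4)}{V_T(4)}\ge\frac{e^4-1}{4e}>4 .
\]

\end{document}
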